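# Temporal Difference Control with Learned Preferences Is Minimax Optimal Without Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-Difference (TD) methods store values rather than a model, and they appear to pay for this economy in experience. Model-free methods with optimal regret reach that rate only after a long burn-in, and for average reward the rate had not been reached at all. We show that, up to logarithmic factors, there is no price to pay. We give a variant of Q-learning that learns from data how far to trust the new value of each state as a target, separately at each time scale. For $S$ states and $A$ actions, it stores $\tilde O(SA)$ numbers and uses polylogarithmic time per step. Its regret has the minimax order, with no burn-in, in finite-horizon, discounted, average-reward and shortest-path problems. The last two need a bound on the scale of the optimal values. In the last three, our bounds also improve on the best model-based bounds known to us.

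## 1. Introduction

A TD method improves a prediction by moving it towards later predictions (Sutton, 1988). This lets an agent discard each transition after using it. A model-based agent instead keeps up to $S^2A$ transition counts and re-evaluates its experience whenever its values change. Whether the smaller agent can learn as quickly as the larger one is a basic question in reinforcement learning (Kearns & Singh, 1999; Jin et al., 2018).

Consider a decision whose outcome is seen $H$ steps later, with all the values in between still being learned. The model-free agent meets two difficulties.

**1. Stale targets:** Old samples were evaluated with old values. Keeping them slows the flow of credit, and forgetting them wastes data. The Q-learning of Jin et al. (2018) effectively keeps a $1/H$ fraction of its samples and loses a factor $\sqrt H$ in regret.

**2. Unreliable targets:** The agent can correct stale targets by estimating how the successors' values have changed. But a large change at a rarely seen successor cannot be estimated from a few samples, and such errors accumulate along the trajectory.

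Preferential TD (Anand & Precup, 2021) handles unreliable targets with a state-dependent *preference*, which sets how much a state's value is used for bootstrapping. That work treats policy evaluation with a fixed preference, and it proposes learned preferences and control as next steps.

We take both steps in the tabular setting. Our algorithm, *Multiscale Preferential Q-learning* (MPQ), splits the change in the value function over dyadic time scales. At each scale it selects the preference that gives the best confidence bound. We prove that its regret has the minimax order from the first step. For finite horizons, this answers the question of Zhang et al. (2024), who obtained such a guarantee with a model and asked whether a model-free method could match it.

## 2. Preliminaries and Notation

We consider a Markov Decision Process with $S$ states, $A$ actions, an unknown transition kernel $P$, rewards $r(s,a)$ and discounts $\gamma(s,a)\in[0,1]$. At step $t=0,1,\dots$, the agent takes action $a_t$ in state $s_t$. It observes $r_t=r(s_t,a_t)$, $\gamma_t=\gamma(s_t,a_t)$ and a successor $s_t'\sim P(\cdot|s_t,a_t)$. Then $s_{t+1}=s_t'$, unless the environment restarts the agent in a state of its choice. We write $K$ for the number of uninterrupted segments so far.

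For a function $f$ on states, $Pf(s,a)$ is its mean under $P(\cdot|s,a)$. Its mean and variance under $P(\cdot|s_t,a_t)$ are $P_tf$ and $\mathrm{Var}_tf$. A sequence $f_t$ is *predictable* if $f_t$ is determined before $s_t'$ is drawn. We write $x_+=\max(x,0)$. For functions $g_t$ with values in $[0,B]$, telescoping within each segment gives

$$\sum_{t<n}\big(g_t(s_t')-g_t(s_t)\big)\le BK+\sum_{t<n-1}\sum_s\big(g_t(s)-g_{t+1}(s)\big)_+ .\tag{1}$$

The algorithm receives a value scale $B$, a step budget $T$ and a failure probability $p$. We set

$$L=\max(2,\lceil\log_2T\rceil),\qquad \iota=\ln(20SAL^2T^2/p).$$

The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $L$ and $\iota$.

## 3. Multiscale Preferential Q-learning

Let $Q_t$ be the action values at the start of step $t$, and let $V_t(s)=\max_aQ_t(s,a)$. They start at $B$ and only decrease. For $j=0,\dots,L$, let $t_j=2^j\lfloor t/2^j\rfloor$, so that $t_0=t$ and $t_L=0$. Then

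$$V_t=B-\sum_{j=1}^LD_{t,j},\qquad D_{t,j}=V_{t_j}-V_{t_{j-1}}\ge0.\tag{2}$$

The function $D_{t,j}$ has not changed since step $t_{j-1}$. Every transition observed since then is therefore a fresh sample for it.

For a threshold $\rho\ge0$, define the preference $\beta(s)=\min(1,\rho/D_{t,j}(s))$, with $\beta(s)=1$ if $D_{t,j}(s)=0$. Then

$$\beta V_{t_{j-1}}+(1-\beta)V_{t_j}=V_{t_j}-\min(D_{t,j},\rho).$$

A state whose value has moved by more than $\rho$ is thus only partly trusted. In Preferential TD, the remaining weight $1-\beta$ goes to a longer return. Here it goes to an older estimate of the same state.

The threshold is learned separately for each state-action pair and scale. Let $y_1,\dots,y_N$ be the successors observed at visits to $(s_t,a_t)$ during steps $t_{j-1},\dots,t$. Let $\hat m_\rho$ and $\hat v_\rho$ be the empirical mean and variance of $\min(D_{t,j}(y_i),\rho)$, both normalized by $N$. We use the best of the resulting lower confidence bounds:

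$$\ell_{t,j}=\max_{\rho\in\{0\}\cup\{B,\,B/2,\,\dots,\,B/2^{L-1}\}}\Big[\hat m_\rho-\sqrt{2\hat v_\rho\iota/N}-3\rho\iota/N\Big].\tag{3}$$

**Algorithm 1: MPQ**

1. Input: $B,T,p$. Initialize $Q\equiv B$ and $V\equiv B$.
2. For $t=0,\dots,T-1$:
   - Take $a_t\in\arg\max_aQ(s_t,a)$ and observe $r_t,\gamma_t,s_t'$.
   - Compute $U_t=B-\sum_{j=1}^L\ell_{t,j}$.
   - Set $Q(s_t,a_t)\leftarrow\min\{Q(s_t,a_t),\ r_t+\gamma_tU_t\}$.
   - Set $V(s_t)\leftarrow\max_aQ(s_t,a)$, and halt if $V(s_t)<0$.

No transitions are stored. For each scale, a state-action pair keeps a time stamp, a count, and two running sums per threshold. These are reset at its first visit in a new window.

Each state keeps its current value, the last step $u$ at which it was accessed, and the snapshots $V_{u_j}(s)$. At its next access $t$, the snapshot at scale $j$ is replaced by the current value if $t_j>u$, and is otherwise unchanged. MPQ therefore stores $O(SAL^2)$ numbers. With a heap for each maximum, it uses $O(L^2+\log A)$ operations per step.

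## 4. Regret of MPQ

**Assumption 1.** The rewards satisfy $|r|\le B$. We fix a function $\eta$ on state-action pairs with $(-r)_++(1-\gamma)B\le\eta\le2B$.

The function $\eta$ is used only in the analysis. Consider the first $n\le T$ steps that the algorithm performs. During these steps $V_t$ takes values in $[0,B]$, and all sums over $t$ range over $t<n$. With $\eta_t=\eta(s_t,a_t)$, put

$$\Gamma=BK+\sum_t\eta_t,\qquad W=\Gamma+B(S+\iota).$$

The lemmas below hold for all $n$ on one event $\mathcal E$ of probability at least $1-p$, defined in Appendix A.1.

We first cut each change into layers. For $w\in\mathcal W=\{B/2,B/4,\dots,B/2^L\}$, let $\psi_w(x)=\min(x,2w)-\min(x,w)$. With $N$ as in (3), define

$$e_{t,j,w}=\sqrt{\mathrm{Var}_t\psi_w(D_{t,j})\,\iota/N}+\min\{P_t\psi_w(D_{t,j}),\ w\iota/N\}.$$

**Lemma 1.** *For all $t$ and $j$,*

$$0\le P_tD_{t,j}-\ell_{t,j}\le4B2^{-L}+18\sum_{w\in\mathcal W}e_{t,j,w}.$$

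The proof, in Appendix A.1, compares the learned threshold with the highest layer that $N$ samples can detect.

By (2), Lemma 1 gives $U_t\ge P_tV_t$. The target is thus an upper bound for the backup of the *current estimate*. This is stronger than the usual optimism with respect to the optimal values.

**Lemma 2.**

*(a) For all $t,s,a$, we have $V_t(s)\ge PV_t(s,a)-\eta(s,a)$.*

*(b) Let $v$ take values in $[0,B]$ and satisfy $v(s)\le\max_a(r+\gamma Pv)(s,a)$ at every state where the agent acts. Then $V_t\ge v$ for all $t$, and MPQ does not halt.*

*Proof.* A target computed for $(s,a)$ at a step $u<t$ is at least $r+\gamma PV_u\ge r+\gamma PV_t$. Hence

$$V_t(s)\ge\min\{B,(r+\gamma PV_t)(s,a)\},$$

which gives (a). For (b), suppose that $V_u\ge v$ for all $u<t$. Then $Q_t\ge\min(B,r+\gamma Pv)$, so $V_t\ge v$ wherever the agent acts. Elsewhere $V_t=B$. ∎

Part (a) says that every snapshot is nearly a supermartingale under *every* policy. This limits how much the difference of two snapshots can fluctuate along the trajectory. We measure the fluctuation by the Jensen gap

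$$\mathrm{Gap}_t(\Phi,D)=P_t\Phi(D)-\Phi(P_tD)\ge0,$$

for the hinge and Huber functions

$$\chi_w(x)=(x-w)_+,\qquad \phi_w(x)=\int_0^x\min\Big(1,\frac y{2w}\Big)\,dy.$$

**Lemma 3.** *For $0\le j\le L$, we have $\sum_t\mathrm{Var}_tV_{t_j}\le CBW$. For $1\le j\le L$ and $w\in\mathcal W$,*

$$\sum_t\mathrm{Gap}_t(\phi_w,D_{t,j})\le CW,\qquad\sum_t\mathrm{Gap}_t(\chi_w,V_{t_j}-V_t)\le CW.$$

The proof is in Appendix A.1. The Huber bound implies that a layer of height $w$ has total variance $O(wW)$, rather than $O(BW)$. Small changes are frequent, and this saving pays for their number. The next lemma carries out the accounting.

**Lemma 4.** *For every $\lambda\in(0,1]$,*

$$\sum_t(U_t-P_tV_t)\le C\big(\lambda L^3W+SAB\iota L^5/\lambda\big).$$

The proof, in Appendix A.1, separates two kinds of time window. In the first kind, the mean value of the successors falls substantially, and there are few such windows. In the second, only rare successors move much. Their movements accumulate into a hinge gap at a coarser scale.

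We can now bound the sum of the TD-errors $\delta_t=r_t+\gamma_tV_t(s_t')-V_t(s_t)$.

**Theorem 1.** *Under Assumption 1, with probability at least $1-p$, the conclusions of Lemma 2 hold and, for every $n$,*

$$-\sum_{t<n}\delta_t\le C\Big(L^4\sqrt{SAB\,\Gamma\iota}+SAB\iota L^5\Big).$$

*Proof.* The agent is greedy, so $V_t(s_t)=Q_t(s_t,a_t)$. If the previous visit to this pair was at step $u$, then

$$V_t(s_t)-r_t-\gamma_tP_tV_t\le(U_u-P_uV_u)+P_t(V_u-V_t).$$

For each pair, the last term sums to at most $B$ over its visits. At a first visit, the left side is at most $2B$. Therefore

$$-\sum_t\delta_t\le\sum_t(U_t-P_tV_t)+3SAB+\sum_t\gamma_t\big(P_tV_t-V_t(s_t')\big).$$

Let $\lambda\in\{1,1/2,\dots,2^{-L}\}$. By Fact B in Appendix A.2 and Lemma 3, the last sum is at most $C\lambda W+B\iota/\lambda$. With Lemma 4, this gives

$$-\sum_t\delta_t\le C\big(\lambda L^3W+SAB\iota L^5/\lambda\big).$$

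Choose $\lambda$ within a factor of two of $\min\{1,L\sqrt{SAB\iota/W}\}$. The grid contains such a value because $W\le B(3T+S+\iota)$. The bound becomes $C(L^4\sqrt{SAB\iota W}+SAB\iota L^5)$. The contribution of $B(S+\iota)$ to $W$ is absorbed by the second term. ∎

**Consequences:** Section 6 turns Theorem 1 into the regret bounds below. Logarithmic factors are omitted, and the earlier bounds are the best known to us.

| Setting | Earlier model-free regret | MPQ |
|---|---|---|
| Finite horizon | $\sqrt{SAH^3K}+SAH^6$ (Li et al., 2021) | $\sqrt{SAH^3K}$ |
| Discounted, $H=\frac1{1-\gamma}$ | $\sqrt{SAH^3T}$ once $T\ge SAH^{13}$ (Ji & Li, 2023) | $\sqrt{SAH^3T}$ |
| Average reward, span $\le B$ | $S^5A^2B\sqrt T$ (Zhang & Xie, 2023) | $\sqrt{SABT}$ |
| Shortest path, optimal cost $\le B$ | $B\sqrt{SAK}+B^5S^2A/c_{\min}^4$ (Chen et al., 2021) | $B\sqrt{SAK}+BSA$ |

Here $c_{\min}$ is the smallest cost, and the term $BSA$ is dominated as soon as $K\ge SA$. The four rates have the order of the lower bounds of Domingues et al. (2021), He et al. (2021), Jaksch et al. (2010) and Rosenberg et al. (2020), respectively. Ji & Li define discounted regret through the current stationary policy, whereas we follow He et al. and use the agent's own return.

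## 5. Related work

Among model-based methods, Zhang et al. (2024) removed the burn-in for finite horizons. Their argument uses the independence of the data at different stages. When one kernel is shared across time, the model-based bounds we know have an additive term of order at least $S^2A$ (He et al., 2021; Tarbouriech et al., 2021; Boone & Zhang, 2024; Zamir et al., 2026). Such terms arise because the value estimate depends on the samples used to evaluate it. MPQ evaluates each function only on samples drawn after that function was fixed. Several of these methods do not need to know $B$, which MPQ does.

Estimating a backup as a reference term plus a correction is due to Sidford et al. (2018). Wainwright (2019) developed it for Q-learning, and Zhang et al. (2020) and Li et al. (2021) for exploration. Ménard et al. (2021) correct stale targets with momentum, at the cost of one value function per state-action pair. The closest idea to our preference is that of Jin et al. (2024), who truncate the steps of value iteration with a generative model so that increments are cheap to estimate. MPQ lets values move freely and truncates them only in their role as targets.

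The decomposition (2) is the binary-tree device of continual counting (Dwork et al., 2010; Chan et al., 2011), and it resembles nested variance reduction (Zhou et al., 2018). The variance bound in Lemma 3 follows the total-variance argument of Azar et al. (2013). The gap bounds are discrete versions of Tanaka's formula. Capping values by a span bound follows Bartlett & Tewari (2009) and Fruit et al. (2018). Our contribution is to apply the gap bounds to differences of snapshots and to charge estimation errors to them across scales.

## 6. Illustrations

We apply Theorem 1 in four settings. Each corollary holds with probability at least $1-p$, after dividing the input $p$ by a factor $O(L)$. We repeatedly use $\min(x,y)\le\sqrt{xy}$ to absorb an additive term by means of the trivial regret bound.

### 6.1 Finite horizon

**Task description:** There are $K$ episodes of length $H$, with stage-dependent transitions, rewards in $[0,1]$ and arbitrary initial states $x_k$. Let $\pi_k$ be the greedy policy at the start of episode $k$.

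**Setup:** We run MPQ on the $SH$ state-stage pairs, with $B=H$ and $T=HK$. The discount is $0$ at the last stage and $1$ elsewhere. The memory is $\tilde O(SAH)$.

**Corollary 1.** *For every $K\ge1$,*

$$\sum_{k\le K}\big(V^*(x_k)-V^{\pi_k}(x_k)\big)=\tilde O\big(\sqrt{SAH^3K}\big).$$

*Proof.* Take $\eta=H$ at the last stage and $\eta=0$ elsewhere, so that $\Gamma=2HK$. An update affects only a stage that has already been played. Episode $k$ therefore follows $\pi_k$, and its negated TD-errors sum to the initial estimate at $x_k$ minus the return. That estimate is at least $V^*(x_k)$ by Lemma 2(b).

Replacing the returns by $V^{\pi_k}(x_k)$ costs $O(H\sqrt{K\iota})$ by Azuma's inequality. The regret is thus $\tilde O(\sqrt{SAH^3K}+SAH^2)$. It is also at most $HK$. ∎

### 6.2 Discounted

**Task description:** There is one unbroken trajectory, with rewards in $[0,1]$ and a constant discount $\gamma<1$. Let $H=1/(1-\gamma)$ and $G_t=\sum_{u\ge t}\gamma^{u-t}r_u$. The behaviour after step $T$ is arbitrary.

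**Setup:** We run MPQ with $B=H$.

**Corollary 2.** *For every $T\ge1$,*

$$\sum_{t<T}\big(V^*(s_t)-G_t\big)=\tilde O\big(\sqrt{SAH^3T}\big).$$

*Proof.* Take $\eta=1$, so that $\Gamma=H+T$. We have

$$(1-\gamma)V_t(s_t)-r_t=-\delta_t+\gamma\big(V_t(s_t')-V_t(s_t)\big).$$

By (1), the last term sums to at most $H(S+1)$. Since $V_t\ge V^*$,

$$\sum_{t<T}\big((1-\gamma)V^*(s_t)-r_t\big)=\tilde O\big(\sqrt{SAHT}+SAH\big).$$

Also, $\sum_{t<T}G_t\ge H\sum_{t<T}(1-\gamma^{t+1})r_t\ge H\sum_{t<T}r_t-H^2$. The regret is thus $\tilde O(\sqrt{SAH^3T}+SAH^2)$. It is also at most $HT$. ∎

### 6.3 Average reward

**Task description:** There is one unbroken trajectory with rewards in $[0,1]$. The optimal gain $g^*$ and a bias function $h$ satisfy $g^*+h=\max_a(r+Ph)$, as in any weakly communicating MDP. The agent knows a bound $B\ge1$ on the span of $h$. We shift $h$ into $[0,B]$.

**Setup:** A *run with guess $g\in[0,1]$* is a fresh copy of MPQ with rewards $r-g$ and discount $1$, started from the current state. For a large enough absolute constant $C$, let

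$$R(n)=C\big(L^4\sqrt{SABn\iota}+SAB\iota L^5\big).$$

The agent maintains an interval, initially $[0,1]$. While its width $\Delta$ exceeds $1/T$, the agent starts a run with the midpoint $g$. It allows the run $n_\Delta$ steps, where $n_\Delta$ is the least $n$ with $R(n)\le n\Delta/8$.

- If the run halts, the upper endpoint becomes $g$.
- Otherwise, the lower endpoint becomes $g-\Delta/4$.

Once $\Delta\le1/T$, a final run uses the lower endpoint. The procedure ends after $T$ steps in total.

**Corollary 3.** *For every $T\ge1$,*

$$\sum_{t<T}(g^*-r_t)=\tilde O\big(\sqrt{SABT}\big).$$

*Proof.* Take $\eta=1$. Over the first $n$ steps of a run, Theorem 1 and (1) give $\sum_t(g-r_t)\le R(n)$.

We also have $\sum_t(r_t-g^*)\le R(n)$. Indeed, $r_t-g^*\le h(s_t)-P_th$, so this sum is at most $B+\sum_t(h(s_t')-P_th)$. Since $h(s_t)\ge P_th-1$, inequality (4) of Appendix A.1 applies with $f_t=h$ and gives $\sum_t\mathrm{Var}_th\le CBW$. Fact B, with the same grid of $\lambda$ as in Theorem 1, then gives the claim.

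A run that lasts $n_\Delta$ steps therefore has $g\le g^*+\Delta/4$. A run that halts has $g>g^*$, by Lemma 2(b) with $v=h$. Hence the interval always contains $g^*$. Each run multiplies its width by at most $3/4$, so there are $O(L)$ runs.

A run of length $n\le n_\Delta$ has regret at most $R(T)+n\Delta/2$, and $n\Delta\le8R(T)+1$ by the minimality of $n_\Delta$. The final run does not halt and has regret at most $R(T)+1$. The total is $\tilde O(\sqrt{SABT}+SAB)$. It is also at most $T$. ∎

### 6.4 Shortest path

**Task description:** The agent pays costs $c\in[0,1]$ until it reaches a goal, and is then restarted. The optimal cost $J^*$ vanishes at the goal, satisfies $J^*=\min_a(c+PJ^*)$ elsewhere, and is at most a known $B\ge1$. Suppose that $K$ episodes begin during the first $n\le T$ steps, in states $x_k$.

**Setup:** We run MPQ with $r=-c$ and discount $1$. The agent never acts at the goal. The budget $T$ enters only through logarithms.

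**Corollary 4.** *For every $n\le T$,*

$$\sum_{t<n}c_t-\sum_{k\le K}J^*(x_k)=\tilde O\big(B\sqrt{SAK}+BSA\big).$$

*Proof.* Call the left side $Z$. Lemma 2(b) gives $V_t\ge B-J^*$. Telescoping within episodes then gives $-\sum_t\delta_t\ge Z-BS$. With $\eta=c$, we have $\Gamma\le Z+2BK$. Hence

$$Z\le\tilde O\big(\sqrt{SAB(Z+2BK)}+SAB\big),$$

and solving for $Z$ completes the proof. ∎

## 7. Conclusions and Future Work

In the four tabular settings above, a transition model improves worst-case regret by at most logarithmic factors. A few snapshots of the value function, together with a learned preference for each change between them, are enough to reach the minimax rate.

The logarithmic factors in our bounds are large, and we have not tested MPQ empirically. We assumed deterministic rewards and a known value scale. For finite-horizon problems whose kernel does not depend on the stage, Corollary 1 applies but does not exploit that structure.

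The main question left open is function approximation. Our argument needs values that decrease state by state, and shared parameters do not provide this.

## A. Appendix

### A.1 Proofs

**The event $\mathcal E$.** Fix a pair $(s,a)$, a scale $j$, and a window that begins at a multiple $u$ of $2^{j-1}$. Condition on the history before step $u$. The function $D_{u,j}$ is then fixed. The successors at later visits to $(s,a)$ can be generated by reading, in order, from an i.i.d. sequence with law $P(\cdot|s,a)$. We apply Fact A to the first $N$ terms of this sequence, for every $N\le T$ and every positive threshold. In total there are at most $SAL^2T^2$ applications.

Fact B is applied $2(L+1)+2L^2$ times in Lemma 3, $L+1$ times in Theorem 1, and $L+3$ times per run in Corollary 3. Let $\mathcal E$ be the event that all these applications succeed. Its complement has probability at most $(4SAL^2T^2+10L^2)e^{-\iota}\le p$.

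**Proof of Lemma 1.** Write $D=D_{t,j}$. By Fact A, each candidate in (3) is at most $P_t\min(D,\rho)\le P_tD$. This is the lower bound. The two parts of Fact A also give, for every threshold $\rho$,

$$P_tD-\ell_{t,j}\le P_t(D-\rho)_++4\sqrt{\mathrm{Var}_t\min(D,\rho)\,\iota/N}+9\rho\iota/N.$$

Let $w_0=B2^{-L}$ and $m_w=P_t\psi_w(D)$, and note that $D=\min(D,w_0)+\sum_w\psi_w(D)$.

If $m_w<w\iota/N$ for all $w$, take $\rho=0$. The right side is then at most $w_0+\sum_wm_w\le w_0+\sum_we_{t,j,w}$.

Otherwise, let $w^*$ be the largest $w$ with $m_w\ge w\iota/N$, and take $\rho=2w^*$. Since $m_w\le w$, we have $\iota/N\le1$. The first term on the right equals $\sum_{w>w^*}\min(m_w,w\iota/N)$. The third equals $18\min(m_{w^*},w^*\iota/N)$. For the second, standard deviation is subadditive, so

$$\sqrt{\mathrm{Var}_t\min(D,\rho)}\le w_0+\sum_{w\le w^*}\sqrt{\mathrm{Var}_t\psi_w(D)}.$$

Adding the three terms proves the lemma. ∎

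**Proof of Lemma 3.** Let $f_t$ be a predictable, pointwise nonincreasing sequence with values in $[0,B]$. Suppose that

$$x_t:=f_t(s_t)-P_tf_t+\eta_t\ge0.$$

We claim that

$$X:=\sum_tx_t\le CW,\qquad Y:=\sum_t\mathrm{Var}_tf_t\le CBW.\tag{4}$$

Throughout this proof, Fact B is used with $\lambda=1/16$. Applying (1) and Fact B to the nondecreasing sequence $B-f_t$ gives

$$X\le\Gamma+Y/(16B)+16B\iota.$$

Next, $f_t(s_t)^2-(P_tf_t)^2\le2Bx_t$, so

$$\mathrm{Var}_tf_t\le\big(P_tf_t^2-f_t(s_t')^2\big)+\big(f_t(s_t')^2-f_t(s_t)^2\big)+2Bx_t.$$

Apply Fact B and (1) to $f_t^2/B$, whose variance is at most $4\mathrm{Var}_tf_t$. This gives

$$Y\le Y/4+16B^2\iota+B^2(K+S)+2BX.$$

Substituting the bound on $X$ leaves $3Y/8$ on the right, and (4) follows.

By Lemma 2(a), inequality (4) applies to $f_t=V_{t_j}$ for each $j$. This proves the variance bound. Denote the corresponding terms $x_t$ by $x_t^{(j)}$.

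For the gaps, let $D_t=V_{t_j}-V_{t_i}$, where $(\Phi,i)$ is either $(\phi_w,j-1)$ or $(\chi_w,0)$. In both cases $\Phi$ is nondecreasing and 1-Lipschitz, with $\Phi(0)=0$. Put $g_t=\Phi(D_t)$. Then

$$\mathrm{Gap}_t(\Phi,D_t)=\big(P_tg_t-g_t(s_t')\big)+\big(g_t(s_t')-g_t(s_t)\big)+\big(\Phi(D_t(s_t))-\Phi(P_tD_t)\big).$$

*First term.* We have $\mathrm{Var}_tg_t\le2\mathrm{Var}_tV_{t_j}+2\mathrm{Var}_tV_{t_i}$. By Fact B and (4), this term sums to at most $CW$.

*Second term.* While $t_j$ is constant, $g_t$ is pointwise nondecreasing in $t$. When $t+1$ is a multiple of $2^j$, it drops by at most $D_t\le V_{t_j}-V_{t+1}$. These drops total at most $B$ per state. By (1), this term sums to at most $B(K+S)$.

*Third term.* This is at most

$$(D_t(s_t)-P_tD_t)_+=(x_t^{(j)}-x_t^{(i)})_+\le x_t^{(j)}.$$

By (4), it sums to at most $CW$. ∎

**Proof of Lemma 4.** By (2) and Lemma 1,

$$\sum_t(U_t-P_tV_t)\le4BL+18\sum_{j,w}\sum_te_{t,j,w}.\tag{5}$$

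The rest of the argument is deterministic. Set $V_t=V_{n-1}$ for $t\ge n$. Fix a pair $(s,a)$, a scale $j$ and a layer $w$, and write $Pf$ for $Pf(s,a)$.

A *dyadic interval of level $i$* is an interval $[u,u+2^i)\subseteq[0,2^L)$ with $u$ a multiple of $2^i$. Call it *heavy* if $P(V_u-V_{u+2^i})>w$, and *light* otherwise. Since the values decrease, subintervals of a light interval are light, and each level has at most $B/w$ heavy intervals.

Each visit $t$ to $(s,a)$ lies in one interval $I$ of level $j$. If $t$ is in the left half of $I$, then $D_{t,j}=0$ and $e_{t,j,w}=0$. If $t$ is in the right half, then $D_{t,j}$ equals the decrease of $V$ over the left half, which we denote by $D_I$. Over the visits in the right half, $N$ takes the values $1,2,\dots$, so $\sum1/N\le L$.

*Case 1: $I$ is heavy.* The function $\phi_w$ is convex with a $1/(2w)$-Lipschitz derivative. Hence

$$\phi_w(x)-\phi_w(y)-\phi_w'(y)(x-y)\ge w\big(\phi_w'(x)-\phi_w'(y)\big)^2\ge\frac{(\psi_w(x)-\psi_w(y))^2}{4w}.$$

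The last step holds because $\psi_w(x)$ is a 1-Lipschitz function of $\min(x,2w)=2w\phi_w'(x)$. Taking $y=PD_I$ and averaging over $x=D_I(s')$ gives

$$\mathrm{Var}_t\psi_w(D_I)\le4w\,\mathrm{Gap}_t(\phi_w,D_I).$$

By the inequality of arithmetic and geometric means,

$$e_{t,j,w}\le\lambda\,\mathrm{Gap}_t(\phi_w,D_{t,j})+\frac{2w\iota}{\lambda N}.$$

There are at most $B/w$ heavy intervals of level $j$. The last term therefore sums to at most $2B\iota L/\lambda$.

*Case 2: $I$ is light.* Let $I^*$ be the largest light dyadic interval containing $I$, and let $i\ge j$ be its level. Such an interval is either $[0,2^L)$ or a half of a heavy interval. There are therefore at most $1+2LB/w\le3LB/w$ possible intervals $I^*$.

List the level-$j$ subintervals of $I^*$ in order as $I_1,I_2,\dots$, and put

$$m_q=P\psi_w(D_{I_q}),\qquad M_q=m_1+\dots+m_q.$$

Since $I^*$ is light, $M_q\le w$.

Let $t$ be a visit in the right half of $I_q$. The interval $I^*$ starts at $t_i$, and the left halves of $I_1,\dots,I_q$ precede $t$. Hence $V_{t_i}-V_t\ge\sum_{k\le q}D_{I_k}$. On $[0,\infty)$, the hinge $\chi_w$ is nondecreasing, superadditive and at least $\psi_w$. It follows that

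$$M_q\le P\chi_w(V_{t_i}-V_t)=\mathrm{Gap}_t(\chi_w,V_{t_i}-V_t).$$

The equality holds because lightness gives $P(V_{t_i}-V_t)\le w$, where the hinge vanishes.

Now $\mathrm{Var}_t\psi_w(D_{I_q})\le wm_q$ and $\min(m_q,w\iota/N)\le\sqrt{wm_q\iota/N}$. With $\mu=w2^{-L}$, we get

$$e_{t,j,w}\le2\sqrt{\frac{wm_q\iota}N}\le\lambda(M_q+\mu)+\frac{w\iota}{\lambda N}\cdot\frac{m_q}{M_q+\mu}.$$

Moreover,

$$\sum_q\frac{m_q}{M_q+\mu}\le\int_0^w\frac{dx}{x+\mu}=\ln(1+2^L)\le L.$$

The last term in the bound on $e_{t,j,w}$ thus sums to at most $w\iota L^2/\lambda$ within $I^*$. Over all intervals $I^*$, it sums to at most $3B\iota L^3/\lambda$.

*Combining the cases.* Sum over all pairs $(s,a)$, and use $n\mu\le B$. For fixed $j$ and $w$,

$$\sum_te_{t,j,w}\le\lambda\sum_t\Big[\mathrm{Gap}_t(\phi_w,D_{t,j})+\sum_{i=1}^L\mathrm{Gap}_t(\chi_w,V_{t_i}-V_t)\Big]+B+\frac{5SAB\iota L^3}\lambda.$$

By Lemma 3, the first term is at most $C\lambda LW$. There are $L^2$ choices of $(j,w)$, so (5) gives the lemma. ∎

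### A.2 Standard results used in the proof

**Fact A.** Let $X_1,\dots,X_N$ be i.i.d. in $[0,\rho]$, with mean $m$ and variance $\sigma^2$. Let $\hat m$ and $\hat v$ be their empirical mean and variance, normalized by $N$. With probability at least $1-4e^{-\iota}$,

$$|\hat m-m|\le\sqrt{2\hat v\iota/N}+3\rho\iota/N\qquad\text{and}\qquad\hat v\le2\sigma^2+\rho^2\iota/N.$$

The first inequality is Theorem 1 of Audibert et al. (2009), and it fails with probability at most $3e^{-\iota}$. For the second, put $Y_i=(X_i-m)^2/\rho^2\in[0,1]$. Then $N\hat v\le\rho^2\sum_iY_i$ and $\mathbb Ee^{Y_i}\le e^{2\mathbb EY_i}$, so Markov's inequality applies.

**Fact B (Freedman's inequality, linear form).** Let $g_t$ be predictable with values in $[0,B]$, and fix $\lambda\in(0,1]$. With probability at least $1-e^{-\iota}$, for all $n$,

$$\sum_{t<n}\big(P_tg_t-g_t(s_t')\big)\le\frac\lambda B\sum_{t<n}\mathrm{Var}_tg_t+\frac{B\iota}\lambda.$$

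This follows from $e^x\le1+x+x^2$ for $|x|\le1$ and the maximal inequality for nonnegative supermartingales.
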